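\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\env}{\mathcal{E}}
\newcommand{\ex}{\operatorname{ex}}

\begin{document}

\title{The Degree Threshold of the Poly-Symmetric Approximation\\ in Random Clusters of Identical Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a computer cluster under balanced fairness in which each of $\Theta(n)$ job classes is assigned, once and for all, to $\Theta(d)$ servers drawn at random among $\Theta(n)$ identical servers. The load is fixed and below one, $d \to \infty$ and $d = o(n/\log^2 n)$. For $d \gg \log n$, Bonald, Comte, Shah and de Veciana bounded the mean delay of every class by that of a poly-symmetric system, up to a factor which is exponential in $n/d$. We determine how far this result can be improved. The factor can be dropped altogether, for arbitrarily small capacity margins, if and only if $d \gg \sqrt{\log n}$. When $d^2/\log n$ has a positive finite limit, the worst class is slower than predicted by an explicit constant factor. When $d \ll \sqrt{\log n}$, its mean delay is asymptotic to $d^{-1}\log(\log n/d^2)$, so that the prediction is wrong by an unbounded factor, although the capacity set is still asymptotically poly-symmetric. \\
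{\bf Keywords:} Balanced fairness, poly-symmetry, random assignment, threshold, correlation decay.
\end{abstract}

\section{Introduction}

In a content delivery system, a request can only be processed by the servers that store the requested file. Files are often placed at random and then stay where they are, so that a file with an unlucky placement is served slowly for as long as the system runs. One therefore wants performance guarantees for every class of jobs, and not only on average. Balanced fairness \cite{BP03} is a standard model for the sharing of such a cluster. It also gives the stationary distribution of first-come-first-served systems with independent exponential replicas \cite{BCM17}. Its exact formulas, however, have exponentially many terms on a general assignment graph.

Bonald, Comte, Shah and de Veciana \cite{BCSV17} proposed a way around this obstacle. Suppose that the classes form $K$ parts of size $n$ and that each class of part $k$ picks $d_k$ servers at random. The mean capacity set $\bar{\cal C}$ is then \emph{poly-symmetric}, and its performance can be computed in time $O(n^K)$. They proved that, if all degrees are $\omega(\log n)$, the actual capacity set lies between $(1-\epsilon)\bar{\cal C}$ and $(1+\epsilon)\bar{\cal C}$ with high probability \cite[Theorem 5]{BCSV17}. They deduced that the mean delay of every class lies between the mean delays of these two poly-symmetric systems, up to the ratio $\pi_+(0)/\pi_-(0)$ of their probabilities of being empty \cite[Theorem 6]{BCSV17}, and they left tighter bounds in scaling regimes as an open direction. We will see that this ratio is $e^{\Theta(n/d)}$ when the degrees are of order $d$. It is thus natural to ask whether the poly-symmetric system really predicts the delay of every class, and for which degrees.

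To our knowledge, the other available results concern averages or exactly symmetric systems. Shah and de Veciana computed the limiting delay for the mean capacity set when $K=1$ \cite{SV15} and bounded the overall mean delay of a large random cluster \cite{SV16}. Exact formulas exist when the servers are drawn anew for each job \cite{G17,BCM17}, in which case no class is unlucky. For power-of-$d$ load balancing, Rutten and Mukherjee obtained mean-field limits of the empirical queue length distribution on fixed sparse graphs \cite{RM20,RM23}.

We answer the question for identical servers, a fixed load below one, and degrees of a common order $d$, with $d \to \infty$ and $d = o(n/\log^2 n)$. The threshold is $\sqrt{\log n}$. Above it, the prediction is asymptotically exact for all classes at once. At and below it, the prediction fails, and we compute the mean delay of the worst class to first order. The failure cannot be read from the capacity set, which is within a factor $1+o(1)$ of $\bar{\cal C}$ for all these degrees. Informally, the servers of a class are shared with about $d^2$ other classes. This number is too large by a constant factor with probability $e^{-\Theta(d^2)}$, and there are $\Theta(n)$ classes to which this may happen.

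The main difficulty is to show that, at any load below one, the delay of a class is not affected by the rest of the graph. We write the normalizing constant as an integral with one real variable per class and derive an exact recursion for its marginals. This follows the correlation decay method of Weitz \cite{W06} and Gamarnik and Katz \cite{GK12}; see \cite{MP23} for a continuous version. We control the recursion with a barrier that moves at constant speed. Atypical classes are isolated by a closure process of the kind used by Alon and Kahale \cite{AK97}, and the expansion estimates that we need are of a standard type \cite{HLW06}.

Section \ref{sec:model} describes the model and Section \ref{sec:result} states the result. The recursion is derived in Section \ref{sec:rec} and analyzed in Section \ref{sec:bounds}. Section \ref{sec:ccl} concludes. The computations on the poly-symmetric system and on the random graph are in the appendix.

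\section{System model}
\label{sec:model}

\subsection{Cluster with random assignment}

Fix $K \ge 1$ and $b>0$. The cluster has $m = \lceil bn \rceil$ servers of unit capacity. The set $I$ of classes is divided into parts $I_1,\ldots,I_K$ of size $n$. Each class $i \in I_k$ receives a uniformly random set $S_i$ of $d_k$ servers, independently of the other classes. Its jobs have unit mean size and arrive as a Poisson process of rate $\rho_i = \varrho_k$. The following assumptions hold throughout.

\begin{ass}
\label{ass:load}
The intensities $\varrho_k > 0$ do not depend on $n$. With $\alpha_k = \varrho_k/b$, the load $\alpha = \sum_k \alpha_k$ is less than $1$.
\end{ass}

\begin{ass}
\label{ass:deg}
The smallest degree $d = \min_k d_k$ satisfies $d \to \infty$ and $d = o(n/\log^2 n)$, and $d_k/d \to \kappa_k < \infty$ for each $k$. The parts are numbered so that $\kappa_1 = 1$.
\end{ass}

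For $A \subset I$, let $S(A) = \bigcup_{i \in A} S_i$ and $\rho(A) = \sum_{i \in A}\rho_i$. The capacity set is the polymatroid with rank function $\mu(A) = |S(A)|$. We write $\partial s = \{i : s \in S_i\}$ for the set of classes of server $s$. The letters $c$ and $C$ denote positive constants that may change from line to line, and logarithms are natural.

\subsection{Balanced fairness}

We recall some facts from \cite[Section 2]{BCSV17}, valid for any polymatroid rank function $\mu$. The system is stable if $\rho(A) < \mu(A)$ for all non-empty $A$. The vector of the numbers of jobs then has distribution $\pi(x) = \Phi(x)\rho^x/Z$, where $\Phi(0)=1$ and
$$
\Phi(x) = \frac{\sum_{i : x_i>0}\Phi(x-e_i)}{\mu(\{i : x_i>0\})}, \quad x \neq 0.
$$
For a sequence of classes $i_1,\ldots,i_q$, write $A_p = \{i_1,\ldots,i_p\}$. Unfolding the recursion gives
\begin{equation}
\label{eq:words}
Z = \frac1{\pi(0)} = \sum_{q \ge 0}\ \sum_{i_1,\ldots,i_q \in I}\ \prod_{p=1}^q \frac{\rho_{i_p}}{\mu(A_p)}.
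\end{equation}
The terms with $A_q = A$ add up to $Z\pi(A)$, where $\pi(A)$ is the probability that the set of active classes is $A$. Unfolding the recursion of \cite[Theorem 2]{BCSV17} gives
\begin{equation}
\label{eq:orders}
Z\pi(A) = \sum_{\text{orderings } i_1,\ldots,i_q \text{ of } A}\ \prod_{p=1}^q \frac{\rho_{i_p}}{\mu(A_p)-\rho(A_p)}.
\end{equation}
The mean number of class-$i$ jobs is $L_i = \rho_i\,\partial \log Z/\partial\rho_i$ and their mean delay is $T_i = L_i/\rho_i$. We set $T_i = \infty$ if the system is unstable. Note that $T_i$ is a function of the random assignment.

\subsection{Poly-symmetric approximation}

The mean capacity set $\bar{\cal C}$ has rank function
$$
\bar\mu(A) = \E[\mu(A)] = m\Big(1-\prod_{k=1}^K (1-d_k/m)^{|A\cap I_k|}\Big).
$$
For $\theta>\alpha$, let $\bar Z(\theta)$ and $\bar T_k(\theta)$ be the normalizing constant and the mean delay in part $k$ when the capacity set is $\theta\bar{\cal C}$.

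To describe their limits, let $G_\theta$ be the solution on $\R_+$ of
$$
G_\theta' = \theta - \sum_{l=1}^K \alpha_l e^{-\kappa_l G_\theta}, \qquad G_\theta(0)=0,
$$
and let $F_\theta = G_\theta'$. Both functions are set to $0$ on $(-\infty,0)$. For $t \in \R$, define
$$
u_{\theta,l}(t) = \alpha_l\kappa_l\int_t^\infty e^{-\kappa_l G_\theta(v)}\,dv, \qquad u_\theta = \sum_{l=1}^K u_{\theta,l}.
$$
On $\R_+$ we have
\begin{equation}
\label{eq:F}
\theta-\alpha \le F_\theta \le \theta, \qquad G_\theta(t) \ge \theta t - C, \qquad F_\theta = \theta e^{-u_\theta},
\end{equation}
where $C$ depends on $\theta$. The first bounds are clear. They give $G_\theta(t) \ge (\theta-\alpha)t$, so that $\theta - F_\theta$ is integrable, which is the second bound. The identity holds because $(\log F_\theta)' = -u_\theta'$ and $F_\theta(\infty)=\theta$. The linear growth of $G_\theta$ also shows that $F_\theta$ and $u_{\theta,l}$ depend continuously on $\theta$ for the uniform norm on $\R_+$. Finally, let
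$$
\bar\tau_k(\theta) = \int_0^\infty e^{-\kappa_k G_\theta(t)}\,dt = \int_0^\infty \frac{e^{-\kappa_k g}}{\theta-\sum_l\alpha_l e^{-\kappa_l g}}\,dg,
$$
which is continuous and strictly decreasing in $\theta$. The next result is proved in Appendix \ref{app:poly}.

\begin{prop}
\label{prop:poly}
We have $\rho(A) \le (\alpha+o(1))\bar\mu(A)$ uniformly in $A \subset I$. For each $\theta>\alpha$,
$$
d\,\bar T_k(\theta) \to \bar\tau_k(\theta) \quad\text{and}\quad \frac dm\log\bar Z(\theta) \to -\int_0^\infty \log\Big(1-\frac1\theta\sum_l\alpha_l e^{-\kappa_l g}\Big)dg.
$$
\end{prop}

For a fixed $0<\epsilon<1-\alpha$, the factor $\pi_+(0)/\pi_-(0)$ of \cite[Theorem 6]{BCSV17} is $\bar Z(1-\epsilon)/\bar Z(1+\epsilon)$, which is therefore $e^{\Theta(n/d)}$.

\subsection{Typical assignments}

Two classes are \emph{adjacent} if they share a server, and connectedness of a set of classes refers to this relation. The \emph{excess} of $A \subset I$ is $\ex(A) = \sum_{i\in A}|S_i| - |S(A)|$. It is at least $|A|-1$ when $A$ is connected. For each server $s$, let
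$$
\Delta_s = \sum_{l=1}^K \Big|\,|\partial s\cap I_l| - \frac{\kappa_l d}{b}\Big|.
$$
The following lemma is proved in Appendix \ref{app:graph}.

\begin{lemma}
\label{lem:graph}
Let $0<\epsilon<1$ and $M \ge 1$. There is a constant $C_\epsilon$ such that, with probability $1-O(n^{-2})$:
\begin{enumerate}[label={\rm(P\arabic*)},noitemsep]
\item $(1-\epsilon)\bar\mu(A) \le \mu(A) \le (1+\epsilon)\bar\mu(A)$ for all $A \subset I$;
\item $\ex(A) \le |A|+\epsilon d$ whenever $|A| \le M\log n$;
\item any two distinct servers have at most $\epsilon d$ classes in common;
\item $\sum_{s\in S(A)}\Delta_s \le \epsilon d^2|A| + C_\epsilon\log n$ whenever $A$ is connected and $|A| \le \log n$.
\end{enumerate}
\end{lemma}

By (P1), the capacity set is asymptotically poly-symmetric however slowly $d$ grows.

\section{Degree threshold}
\label{sec:result}

\subsection{Main result}

For $\xi \in [1,\infty)^K$, and with $\varphi(y) = y\log y-y+1$, let
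$$
\tau_k(\xi) = \int_0^\infty \exp\Big(-\kappa_k\int_0^t e^{-\sum_l \xi_l u_{1,l}(v)}\,dv\Big)dt,
\qquad
\Gamma_k(\xi) = \frac{\kappa_k}{b}\sum_{l=1}^K\kappa_l\,\varphi(\xi_l).
$$
Think of a class of part $k$ whose servers all have $\xi_l$ times the usual number of classes of part $l$. Its mean delay will be about $\tau_k(\xi)/d$, and such a class occurs with probability about $e^{-d^2\Gamma_k(\xi)}$. Both functions are continuous and strictly increasing in each coordinate, and $\tau_k(1,\ldots,1) = \bar\tau_k(1)$ by \eqref{eq:F}. Hence
$$
\tau_k^*(\ell) = \max\{\tau_k(\xi) : \Gamma_k(\xi)\le\ell\}
$$
is continuous and non-decreasing in $\ell \ge 0$, and $\tau_k^*(\ell) > \bar\tau_k(1)$ for all $\ell>0$.

\begin{theorem}
\label{theo:main}
Consider the cluster with unit-capacity servers under Assumptions \ref{ass:load} and \ref{ass:deg}. Let $\ell_n = (\log n)/d^2$, $k \in \{1,\ldots,K\}$ and $\zeta>0$.
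\begin{enumerate}[label={\rm(\alph*)}]
\item If $\ell_n \to 0$, then with probability $1-o(1/n)$ we have $|d\,T_i-\bar\tau_k(1)| \le \zeta$ for all $i\in I_k$.
\item If $\ell_n \to \ell \in (0,\infty)$, then $\max_{i\in I_k} d\,T_i \to \tau_k^*(\ell)$ in probability.
\item If $\ell_n \to \infty$, then $\max_{i\in I_k} d\,T_i/\log\ell_n \to 1$ in probability.
\item In all cases, the fraction of classes $i \in I_k$ with $|d\,T_i-\bar\tau_k(1)| > \zeta$ tends to $0$ in probability.
\end{enumerate}
\end{theorem}

The proof occupies Sections \ref{sec:rec} and \ref{sec:bounds}, and it applies along any subsequence of values of $n$.

\begin{example}
Let $K=1$. Then $F_1(t) = (1-\alpha)/(1-\alpha+\alpha e^{-t})$ and $\bar\tau_1(1) = \frac1\alpha\log\frac1{1-\alpha}$, which is the expression found in \cite{SV15} for the mean capacity set. In case (b),
$$
\max_{i \in I} d\,T_i \to \int_0^\infty\exp\Big(-\int_0^t F_1(v)^\xi\,dv\Big)dt,
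\quad\text{where } \xi>1 \text{ solves } \varphi(\xi)=b\ell.
$$
When $d^2 \sim b\log n/(2\log2-1)$, we have $\xi=2$ and the limit equals $\frac1\alpha\int_{1-\alpha}^1 y^{-1}e^{y-1+\alpha}\,dy$. At load $\alpha = 1/2$ this is about $1.75$, against $1.39$ for a typical class.
\end{example}

\subsection{Application to the stochastic bounds}

\begin{coro}
Under the assumptions of Theorem \ref{theo:main}, the following statements hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item The bounds
$$
\bar T_k(1+\epsilon) \le T_i \le \bar T_k(1-\epsilon), \quad \forall k, \quad \forall i\in I_k,
$$
hold with probability tending to $1$ for every $\epsilon\in(0,1-\alpha)$ if and only if $d = \omega(\sqrt{\log n})$. The probability is then $1-o(1/n)$.
\item There is a constant $C$ such that, with probability tending to $1$, $T_i \le C\,\bar T_k(1)$ for all $k$ and $i\in I_k$, if and only if $d = \Omega(\sqrt{\log n})$.
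\end{enumerate}
\end{coro}

\begin{proof}
If $\ell_n\to0$, the bounds in (i) follow from (a), Proposition \ref{prop:poly} and the strict monotonicity of $\bar\tau_k$. Otherwise $\ell_n \to \ell\in(0,\infty]$ along a subsequence, on which (b) or (c) contradicts the upper bound for small $\epsilon$. For (ii), pass again to subsequences on which $\ell_n$ has a limit. If $\ell_n$ is bounded, any $C > \max_k \tau_k^*(\limsup\ell_n)/\bar\tau_k(1)$ works. If it is not, (c) shows that no constant does.
\end{proof}

The bounds in (i) are those of \cite[Theorem 6]{BCSV17} with the factor $\pi_+(0)/\pi_-(0)$ replaced by $1$.

\section{Local recursion}
\label{sec:rec}

\subsection{Integral representation}

Let $r_i = \rho_i/d$. Let $\nu_i$ be the measure on $\R_+$ with a unit atom at $0$ and density $r_ie^{r_it}$ on $(0,\infty)$, so that $\nu_i([0,t]) = e^{r_it}$. For ${\bf t} = (t_i : i\in I) \in \R_+^I$, let
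$$
H({\bf t}) = \frac1d\sum_{s}\max_{j\in\partial s}t_j,
$$
where an empty maximum is $0$. One may think of $t_i/d$ as the age of the oldest class-$i$ job in the first-come-first-served system, but we do not use this interpretation.

\begin{lemma}
\label{lem:rep}
If the system is stable, then $Q(d{\bf t}) = Z^{-1}e^{-H({\bf t})}\prod_i\nu_i(dt_i)$ is a probability measure, and $L_i = \E_Q[1_{t_i>0}+r_it_i]$.
\end{lemma}

\begin{proof}
Consider the region where $t_{i_1}>\cdots>t_{i_q}>0$ and all other coordinates vanish. Let $y_p = t_{i_p}-t_{i_{p+1}}$ for $p<q$ and $y_q = t_{i_q}$. On this region,
\begin{equation}
\label{eq:gaps}
H({\bf t})-\sum_i r_it_i = \frac1d\sum_{p=1}^q y_p\big(\mu(A_p)-\rho(A_p)\big).
\end{equation}
Integrating over the $y_p$ shows that the mass of the region under $e^{-H}\prod_i\nu_i$ is the corresponding term of \eqref{eq:orders}. The total mass is thus $Z$. Differentiating it with respect to $\rho_i$ gives the formula for $L_i$.
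\end{proof}

\subsection{Recursion formula}

Let $a_0 = C_0\log n$, where the constant $C_0$ will be fixed in Lemma \ref{lem:delay}. We need a family of conditional versions of $Q$.

\begin{definition}
An \emph{environment} $\env$ consists of a set $P \subset I$ of \emph{pinned} classes, a value $t_j \ge 0$ for each $j\in P$, and a \emph{cap} $\bar t_j\in[0,a_0]$ for each $j\notin P$. It defines the probability measure $Q^\env$ proportional to $e^{-H({\bf t})}\prod_{j\notin P}1_{t_j\le\bar t_j}\nu_j(dt_j)$. A server $s$ is \emph{fresh} if $\partial s\cap P=\emptyset$. In the \emph{free} environment, $P=\emptyset$ and all caps equal $a_0$.
\end{definition}

For $i\notin P$ and $t\ge0$, let $\env(i,t)$ be the environment obtained by also pinning $i$ at the value $t$. For $s\in S_i$, let
$$
\psi_s = \psi_s^\env(i,t) = Q^{\env(i,t)}\big\{t_j\le t,\ \forall j\in\partial s\setminus\{i\}\big\}.
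$$
We define the \emph{rate} of class $i$ and its survival function by
\begin{equation}
\label{eq:gamma}
\gamma_i^\env(t) = \frac1d\sum_{s\in S_i}\psi_s^\env(i,t), \qquad g_i^\env(t) = \exp\Big(-\int_0^t\gamma_i^\env(v)\,dv\Big).
\end{equation}
The superscript is omitted for the free environment. The next lemma bounds $\psi_s$ in terms of the rates of the other classes of $s$.

\begin{lemma}
\label{lem:rec}
Let $i\notin P$ and $t\ge0$, and let $s\in S_i$ be fresh. Order the set $\partial s\setminus\{i\}$. For $j$ in this set, let $\env_j$ be obtained from $\env(i,t)$ by replacing the cap of each class that precedes $j$ by its minimum with $t$. Then
\begin{equation}
\label{eq:prod}
\psi_s = \prod_{j\in\partial s\setminus\{i\}}\frac1{1+R_j}
\end{equation}
for numbers $R_j\ge0$ such that, for every $t_0\in[0,t]$,
\begin{equation}
\label{eq:Rup}
R_j \le r_j\int_t^\infty\exp\Big(r_j(v-t_0)-\int_{t_0}^v\gamma_j^{\env_j}\Big)dv.
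\end{equation}
If the cap of $j$ in $\env$ is $a_0$, we also have
\begin{equation}
\label{eq:Rlow}
R_j \ge r_j\int_{\min(t,a_0)}^{a_0}g_j^{\env_j}(v)\,dv.
\end{equation}
\end{lemma}

\begin{proof}
The function $H$ is Lipschitz in $t_i$. Its right derivative is $1/d$ times the number of servers $s\in S_i$ such that $t_j\le t_i$ for all $j\in\partial s$. The logarithm of the normalizing constant of $\env(i,t)$ is therefore Lipschitz in $t$, with right derivative $-\gamma_i^\env(t)$. It follows that, for every environment and every unpinned class,
\begin{equation}
\label{eq:marg}
\text{the law of } t_i \text{ under } Q^\env \text{ is proportional to } g_i^\env(t)\,1_{t\le\bar t_i}\,\nu_i(dt).
\end{equation}
The chain rule gives \eqref{eq:prod} with $R_j = Q^{\env_j}\{t_j>t\}/Q^{\env_j}\{t_j\le t\}$. This is $0$ if $t\ge\bar t_j$. Otherwise, by \eqref{eq:marg} and with $g=g_j^{\env_j}$,
$$
R_j = \frac{r_j\int_t^{\bar t_j}e^{r_jv}g(v)\,dv}{\int_{[0,t]}g\,d\nu_j}.
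$$
Since $g$ is non-increasing and at most $1$, the denominator lies between $g(t_0)e^{r_jt_0}$ and $e^{r_jt}$. Both bounds follow.
\end{proof}

\subsection{Performance metrics}

The mean delays can be recovered from the rates in the free environment.

\begin{lemma}
\label{lem:delay}
Let $\beta=(1+\alpha)/2$, and assume {\rm(P1)} with $\epsilon\le1-\sqrt\beta$. For large $n$ the system is stable. There is a choice of $C_0$, depending only on the model parameters, such that, uniformly in $i\in I$ and $h\ge0$,
\begin{equation}
\label{eq:delay}
\int_0^{a_0}g_i(t)\,dt-o(1) \le d\,T_i \le h+\int_0^\infty(1+r_iy)e^{r_iy}\,\frac{g_i(h+y)}{g_i(h)}\,dy+o(1).
\end{equation}
\end{lemma}

\begin{proof}
For large $n$, we have $\rho(A)<\beta\bar\mu(A)$ and $\mu(A)\ge\sqrt\beta\,\bar\mu(A)$ for all non-empty $A$. Since $\bar\mu(A)\ge m(1-e^{-d|A|/m})$, we get
\begin{equation}
\label{eq:slack}
\mu(A)-\rho(A) \ge c\min(m,d|A|),
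\end{equation}
and the system is stable.

We first show that the caps have a negligible effect. Let $q$ be the number of positive coordinates of ${\bf t}$. Each factor of \eqref{eq:orders}, multiplied by $\beta^{-1/2}$, is at most the corresponding factor for the rank function $\beta\bar\mu$. Hence $\E_Q[\beta^{-q/2}]\le\bar Z(\beta)=e^{O(n/d)}$, and $q\le Cn/d$ except with probability $e^{-n/d}=n^{-\omega(1)}$.

Given the sequence $i_1,\ldots,i_q$, the gaps $y_p$ in \eqref{eq:gaps} are independent exponential variables whose sum is $\max_jt_j$. By \eqref{eq:slack}, their parameters are at least $c$, so that $\E_Q[\max_jt_j^2]=O(n^2)$. When $q\le Cn/d$, the parameter of $y_p$ is at least $cp$, and the sum is dominated by the maximum of $Kn$ independent exponential variables of parameter $c$. We can thus choose $C_0$ such that $Q\{\max_jt_j>a_0\}\le n^{-8}$. By the Cauchy--Schwarz inequality, replacing $Q$ by the measure of the free environment changes the expectation in Lemma \ref{lem:rep} by $O(n^{-3})$.

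Now let $\sigma$ be a random variable on $[0,a_0]$ with $\Prob\{\sigma>t\}=g_i(t)$ for $t<a_0$. Since $d\,T_i=L_i/r_i$, \eqref{eq:marg} gives
$$
d\,T_i+o(1) = \frac{\int_0^{a_0}(1+r_it)e^{r_it}g_i(t)\,dt}{1+r_i\int_0^{a_0}e^{r_it}g_i(t)\,dt} = \frac{\E[\sigma e^{r_i\sigma}]}{\E[e^{r_i\sigma}]}.
$$
This ratio is at least $\E[\sigma]$, which is the lower bound. It is at most $a_0$, and for $h<a_0$ it is at most $h+\E[(\sigma-h)e^{r_i(\sigma-h)}\mid\sigma>h]$, which gives the upper bound.
\end{proof}

\section{Delay bounds}
\label{sec:bounds}

The parameters of this section are chosen in the following order. We fix $\theta\in(\alpha,1)$, then a large $M$ and a small $\eta>0$ depending on $\theta$, and finally we take $n$ large. We consider an assignment that satisfies (P1)--(P4) with $\epsilon=\eta^2/6$. Constants, including those in $O(\eta)$, may depend on $\theta$. They do not depend on $\eta$ unless they are written $C_\eta$. All error terms are uniform in the class, the environment and $t$.

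\subsection{Exceptional classes}

Call a server \emph{atypical} if $\Delta_s>\eta d$, and call a class a \emph{seed} if it has more than $\eta d$ atypical servers. Start from $B=\emptyset$ and, as long as possible, add to $B$ one class that is a seed or has more than $\eta d$ servers in $S(B)$. From now on $B$ denotes the final set. A server is \emph{good} if it is neither atypical nor in $S(B)$. By construction, all but at most $2\eta d$ servers of a class $i\notin B$ are good.

\begin{lemma}
\label{lem:core}
The set $B$ has the following properties.
\begin{enumerate}[label={\rm(\roman*)},noitemsep]
\item Each connected component $A$ of $B$ satisfies $|A|\le C_\eta\ell_n$ and $\sum_{s\in S(A)}|\partial s|\le C_\eta\log n$, and at least two thirds of its classes are seeds.
\item $B$ can be ordered so that each $i\in B$ shares at most $\eta d$ servers with later classes of $B$.
\item If $\ell_n$ is bounded, each class $i\in I$ has at most $\eta d$ servers in $S(B\setminus\{i\})$.
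\end{enumerate}
\end{lemma}

\begin{proof}
By (P2), every set $A$ with $|A|\le\log n$ satisfies
\begin{equation}
\label{eq:ex}
\ex(A) \le \eta^2d|A|/3.
\end{equation}
Let $A$ be a component at some stage of the process, with $|A|\le\log n$. Each class of $A$ that is not a seed increased the excess by more than $\eta d$ when it was added. By \eqref{eq:ex}, at least $2|A|/3$ classes are seeds. The number of atypical servers in $S(A)$ is then at least $\frac23\eta d|A|-\ex(A)\ge\eta d|A|/3$. By (P4),
$$
\eta^2d^2|A|/3 \le \sum_{s\in S(A)}\Delta_s \le \eta^2d^2|A|/6+C_\epsilon\log n.
$$
Thus $|A|\le C_\eta\ell_n$, and $\sum_{s\in S(A)}|\partial s|\le Cd^2|A|+\sum_{s \in S(A)}\Delta_s\le C_\eta\log n$. Adding a class merges at most $Cd$ components. If these have size at most $C_\eta\ell_n$, the new one has size at most $1+C_\eta(\log n)/d\le\log n$, and the argument applies to it. This proves (i) by induction on the stages.

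In a non-empty subset $A$ of a component, there are at most $2\ex(A)\le\eta d|A|$ pairs $(i,s)$ such that $i \in A$ and $s\in S_i\cap S(A\setminus\{i\})$. Some class of $A$ therefore shares at most $\eta d$ servers with the others. Putting it first and repeating on the remaining classes gives (ii).

Property (iii) holds by construction if $i\notin B$. If $i$ is in a component $A$, the number of servers in question is at most $\ex(A)\le C_\eta\ell_n+\epsilon d\le\eta d$.
\end{proof}

For $i\in B$, let $S_i'$ be the set of servers of $i$ that it shares with no later class of $B$. These sets are disjoint. We define weights by $w_i=1$ for $i\notin B$ and, following the order of $B$,
\begin{equation}
\label{eq:w}
w_i = 1+\frac1{\eta d^2}\sum_{s\in S_i'}\ \sum_{j\in\partial s\setminus\{i\}}w_j, \quad i\in B.
\end{equation}
Let $W$ be the total weight of a component $A$. When \eqref{eq:w} is summed over $A$, each server appears at most once, so that each class of $A$ appears at most $Cd$ times on the right. Hence
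$$
W \le |A|+\frac{C_\eta\log n+CdW}{\eta d^2}.
$$
Since $d\to\infty$, we obtain
\begin{equation}
\label{eq:wbound}
w_i \le C_\eta\ell_n, \quad \forall i\in B.
\end{equation}
We let $h_i=\theta^{-2}\log w_i$. Note that $h_i=0$ outside $B$.

\subsection{Lower bound on the rates}

The next lemma is the main step. It says that class $i$ is no slower than a class of the poly-symmetric system with capacity set $\theta\bar{\cal C}$, up to a time shift $h_i$.

\begin{lemma}
\label{lem:fast}
Let $i\in I_k$, and let $\env$ be an environment in which $P$ is empty or consists of one class adjacent to $i$. Then $\gamma_i^\env(t)\ge\kappa_kF_\theta(t-h_i)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The function $u_\theta$ is Lipschitz on $\R$ with constant $\lambda=\sum_l\alpha_l\kappa_l$. Define $\delta>0$ by $e^{-\lambda\delta}=\sqrt\theta$. Let $q^*=\lceil a_0/\delta\rceil$ and $a_q=(a_0-q\delta)^+$, and choose $M$ such that $q^*+2\le M\log n$. We prove by induction on $q=0,\ldots,q^*$ that
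\begin{equation}
\label{eq:ind}
\gamma_i^\env(t) \ge \kappa_kF_\theta(t-a_q-h_i), \quad \forall t\ge0,
\end{equation}
for all $k$, $\env$ and $i\in I_k\setminus P$ such that $|P|\le q^*+1-q$ and both $P$ and $P\cup\{i\}$ are connected. The empty set counts as connected. The case $q=q^*$ is the lemma.

For such $P$ and $i$, (P2) shows that the number of servers of $i$ that are not fresh is
$$
\ex(P\cup\{i\})-\ex(P) \le (|P|+1+\epsilon d)-(|P|-1) \le \eta d.
$$
If $t\ge a_0$, then $\psi_s=1$ for every fresh server, so that $\gamma_i^\env(t)\ge\kappa_k-O(\eta)\ge\kappa_k\theta$. If $t<a_0$, the right-hand side of \eqref{eq:ind} for $q=0$ is zero. This proves the case $q=0$.

Assume the claim for $q$, and let $\env$ and $i$ satisfy the conditions for $q+1$. We may assume that $t\ge a_{q+1}+h_i$. Let $s\in S_i$ be fresh and let $j\in\partial s\setminus\{i\}$ belong to part $l$. The induction hypothesis applies to $\env_j$ and $j$. Put $a=a_q+h_j$ and use \eqref{eq:Rup} with $t_0=\min(t,a)$. Since $v-t_0\le(v-a)^++(a-t)^+$, we get
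\begin{equation}
\label{eq:star}
R_j \le r_j\,e^{r_j(a-t)^+}\int_{t-a}^\infty e^{r_jy^+-\kappa_lG_\theta(y)}\,dy.
\end{equation}

\paragraph{Case 1: $i\notin B$.}
Let $s$ be good and fresh. Then $h_j=0$ for all $j\in\partial s$, and $t-a_q\ge-\delta$. Since $r_j=\varrho_l/d\to0$, \eqref{eq:star} and \eqref{eq:F} give
$$
R_j \le \frac{\varrho_l}d\Big(\int_{t-a_q}^\infty e^{-\kappa_lG_\theta(y)}\,dy+o(1)\Big).
$$
Server $s$ has at most $(\kappa_l/b+\eta)d$ classes in part $l$, so that
$$
\sum_jR_j \le u_\theta(t-a_q)+O(\eta) \le u_\theta(t-a_{q+1})+\lambda\delta+O(\eta).
$$
By \eqref{eq:prod}, $\psi_s\ge\exp(-\sum_jR_j)$. All but at most $3\eta d$ servers of $i$ are good and fresh. Using $e^{-u_\theta}=F_\theta/\theta$ and the definition of $\delta$, we obtain
$$
\gamma_i^\env(t) \ge \frac{1-O(\eta)}{\sqrt\theta}\,\kappa_kF_\theta(t-a_{q+1}).
$$
The first factor exceeds $1$ when $\eta$ is small, and this choice of $\eta$ does not depend on $q$.

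\paragraph{Case 2: $i\in B$.}
By \eqref{eq:F}, the integrand in \eqref{eq:star} is at most $Ce^{-\theta^2y^+}$ for large $n$. Treating the cases $t\ge a$ and $t<a$ separately, and using $r_j\le\theta^2/2$ in the second, we get
$$
R_j \le \frac Cd\,e^{-\theta^2(t-a)} \le \frac{Ce^\delta}d\,\frac{w_j}{w_i}.
$$
We sum the inequality $\psi_s\ge1-\sum_jR_j$ over the fresh servers of $S_i'$, of which there are at least $d_k-2\eta d$. By \eqref{eq:w},
$$
\gamma_i^\env(t) \ge \frac{d_k}d-2\eta-\frac C{d^2w_i}\sum_{s\in S_i'}\ \sum_{j\in\partial s\setminus\{i\}}w_j \ge \kappa_k-O(\eta) \ge \kappa_k\theta.
$$
Since $F_\theta\le\theta$, the induction is complete.
\end{proof}

\subsection{Upper bound on the rates}

In the other direction, a bounded number of steps is enough. We say that an environment has \emph{size at most $p$} if $|P|\le p$ and there is a set $\Sigma$ of at most $p$ servers such that every unpinned class outside $\bigcup_{s\in\Sigma}\partial s$ has cap $a_0$.

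\begin{lemma}
\label{lem:slow}
Let $\env$ have size at most $1$ and let $i\in I_k\setminus(B\cup P)$. Then $\gamma_i^\env\le\kappa_kF_{2-\theta}$ on $\R_+$.
\end{lemma}

\begin{proof}
Let $\chi=(1-\alpha)\big(1-\frac1{2-\theta}\big)>0$. By continuity, there are $2=\theta_0>\cdots>\theta_{p}=2-\theta$ such that $|F_{\theta_q}-F_{\theta_{q+1}}|\le\chi/2$ on $\R_+$ for each $q<p$, where $p$ depends on $\theta$ but not on $\eta$ or $n$. We prove by induction on $q$ that $\gamma_i^\env\le\kappa_kF_{\theta_q}$ whenever $\env$ has size at most $p+1-q$ and $i\in I_k\setminus(B\cup P)$. For $q=0$, we have $\gamma_i^\env\le d_k/d\le\kappa_k(2-\alpha)\le\kappa_kF_2$.

Assume the claim for $q$ and let $\env$ have size at most $p-q$. By (P2) applied to pairs of classes, all but $O(\eta)d$ servers of $i$ are good, fresh and outside $\Sigma$. Let $s$ be such a server. Its classes are outside $B$ and, by (P3), at least $(\kappa_l/b-O(\eta))d$ of those in $I_l\setminus\{i\}$ have cap $a_0$. For each of these classes $j$, the environment $\env_j$ has size at most $p+1-q$. The induction hypothesis and \eqref{eq:Rlow} give
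$$
\log(1+R_j) \ge \frac{\varrho_l}d\Big(\int_t^\infty e^{-\kappa_lG_{\theta_q}(v)}\,dv-o(1)\Big).
$$
Therefore
$$
\psi_s \le e^{-u_{\theta_q}(t)}+O(\eta) = \frac{F_{\theta_q}(t)}{\theta_q}+O(\eta) \le F_{\theta_q}(t)-\chi+O(\eta).
$$
Bounding $\psi_s$ by $1$ for the other servers, we get $\gamma_i^\env\le\kappa_k(F_{\theta_q}-\chi)+O(\eta)\le\kappa_kF_{\theta_{q+1}}$ for small $\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}

It remains to find the most crowded classes. For $s\in S_i$, let
$$
\xi_l(i,s) = \frac b{\kappa_ld}\,\big|(\partial s\cap I_l)\setminus\{i\}\big|,
\qquad
\bar\xi_l(i) = \max\Big(1,\ \frac1{|S_i|}\sum_{s\in S_i}\xi_l(i,s)\Big).
$$
The next lemma is proved in Appendix \ref{app:extreme}.

\begin{lemma}
\label{lem:extreme}
Assume that $\liminf\ell_n>0$. Each of the following holds with probability tending to $1$.
\begin{enumerate}[label={\rm(\roman*)},noitemsep]
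\item If $\ell_n\to\ell<\ell'<\infty$, then $\Gamma_k(\bar\xi(i))\le\ell'$ for all $i\in I_k$.
\item If $\xi=\xi^{(n)}\in[1,\infty)^K$ satisfies $\limsup\Gamma_k(\xi)/\ell_n<1$, then some $i\in I_k$ has $\xi_l(i,s)\ge\xi_l$ for all $s\in S_i$ and all $l$.
\end{enumerate}
\end{lemma}

Lemma \ref{lem:fast} and \eqref{eq:delay} with $h=h_i$ give, by dominated convergence,
\begin{equation}
\label{eq:up}
d\,T_i \le h_i+\bar\tau_k(\theta)+o(1), \quad \forall i\in I_k.
\end{equation}
Lemma \ref{lem:slow} and \eqref{eq:delay} give
\begin{equation}
\label{eq:low}
d\,T_i \ge \bar\tau_k(2-\theta)-o(1), \quad \forall i\in I_k\setminus B.
\end{equation}
Both hold with probability $1-O(n^{-2})$, and $\theta$ can be taken arbitrarily close to $1$.

\paragraph{Parts (a) and (d).}
For $\theta$ close to $1$, \eqref{eq:up} and \eqref{eq:low} show that $|d\,T_i-\bar\tau_k(1)|\le\zeta$ for all $i\in I_k\setminus B$. If $\ell_n\to0$, then $B$ is empty for large $n$ by Lemma \ref{lem:core}(i), which proves (a). In general, a given server of a given class is atypical with probability $o(1)$, by Chebyshev's inequality. By Markov's inequality, the expected number of seeds is $o(n)$. Since $|B|$ is at most $3/2$ times the number of seeds, (d) follows.

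\paragraph{Part (b).}
We apply the recursion once more, in the free environment, where all servers are fresh. Let $i\in I_k$. By Lemma \ref{lem:core}(iii), all but at most $\eta d$ servers $s\in S_i$ have all their other classes outside $B$. For these servers, Lemma \ref{lem:fast} and \eqref{eq:Rup} with $t_0=0$ give
$$
\psi_s \ge \exp\Big(-\sum_l\xi_l(i,s)\big(u_{\theta,l}(t)+o(1)\big)\Big).
$$
Let $\ell'>\ell$. By Lemma \ref{lem:extreme}(i), we may assume that all vectors $\bar\xi(i)$, $i \in I_k$, lie in the compact set $\{\Gamma_k\le\ell'\}$. Jensen's inequality then yields
$$
\gamma_i(t) \ge \kappa_k\exp\Big(-\sum_l\bar\xi_l(i)\,u_{\theta,l}(t)\Big)-O(\eta).
$$
The exponential is bounded away from $0$, uniformly in $i$ and $t$. We use \eqref{eq:delay} with $h=0$. Taking $\theta$ close to $1$, then $\eta$ small and $n$ large, we obtain
$$
d\,T_i \le \tau_k(\bar\xi(i))+\zeta \le \tau_k^*(\ell')+\zeta, \quad \forall i\in I_k.
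$$

Conversely, fix $\xi$ with $\Gamma_k(\xi)<\ell$ and let $i$ be a class given by Lemma \ref{lem:extreme}(ii). For the same servers as above, Lemma \ref{lem:slow} and \eqref{eq:Rlow} give $\psi_s\le\exp(-\sum_l\xi_lu_{2-\theta,l}(t))+o(1)$. Hence
$$
\gamma_i(t) \le \kappa_k\exp\Big(-\sum_l\xi_l\,u_{2-\theta,l}(t)\Big)+O(\eta),
$$
and \eqref{eq:delay} gives $d\,T_i\ge\tau_k(\xi)-\zeta$ for a suitable choice of $\theta$ and $\eta$. The supremum of $\tau_k$ over $\{\Gamma_k<\ell\}$ is $\tau_k^*(\ell)$. Since $\ell'>\ell$ and $\zeta>0$ are arbitrary, (b) follows.

\paragraph{Part (c).}
By \eqref{eq:up} and \eqref{eq:wbound}, $d\,T_i\le\theta^{-2}\log(C_\eta\ell_n)+C$ for all $i$. Letting $\theta$ approach $1$ gives the upper bound.

For the lower bound, let $\zeta<1/2$. Take $\xi_1=\ell_n^{1-\zeta}$ and $\xi_l=1$ for $l\ne1$. Then $\Gamma_k(\xi)=o(\ell_n)$, and Lemma \ref{lem:extreme}(ii) provides a class $i\in I_k$. In any environment, the rate of a class $j\in I_1$ is at most $d_1/d=1+o(1)$. By \eqref{eq:Rlow}, $R_j\ge(c/d)e^{-td_1/d}$ for $t\le a_0-1$. Thus, for all $s\in S_i$ and $t\le(1-2\zeta)\log\ell_n$,
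$$
\psi_s \le \exp\big(-c\,\xi_1e^{-td_1/d}\big) \le \exp\big(-c\,\ell_n^{\zeta/2}\big).
$$
It follows that $g_i=1-o(1)$ on this interval, and \eqref{eq:delay} gives $d\,T_i\ge(1-2\zeta-o(1))\log\ell_n$. \qed

\section{Conclusion}
\label{sec:ccl}

We considered random clusters of identical servers at a fixed load, with diverging degrees of a common order $d=o(n/\log^2n)$. The capacity set is always close to its poly-symmetric mean, and so are the delays of most classes. The delays of all classes are close to their poly-symmetric values exactly when $d\gg\sqrt{\log n}$. In that range the exponential factor in the known bounds is unnecessary. When $d\ll\sqrt{\log n}$, it cannot be replaced by any constant.

The results are asymptotic and do not give explicit error bounds for a given $n$. They do not cover bounded degrees or loads tending to one. They also leave out unequal server capacities and degrees of different orders, both of which are allowed in \cite{BCSV17}. With unequal servers, the total capacity of a class is a sum of only $\Theta(d)$ random terms, and we expect the threshold to move back to $\log n$.

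\appendix
\section*{Appendix}

\section{Proof of Proposition \ref{prop:poly}}
\label{app:poly}

Let $N=\lceil n/\sqrt d\rceil$. Since $\bar\mu(A)\ge m(1-e^{-d|A|/m})$, we have, uniformly in $A$,
\begin{equation}
\label{eq:two}
\rho(A)=o(\bar\mu(A)) \ \text{ if } |A|\le N, \qquad \bar\mu(A)=(1-o(1))m \ \text{ if } |A|\ge N.
\end{equation}
Together with $\rho(I)\le\alpha m$, this proves the first claim. Multiplying the capacities by $\theta$ has the same effect on the stationary distribution as dividing the intensities by $\theta$, so we may assume that $\theta=1$.

Let $\omega_k=1-d_k/m$. For $y\in\R_+^K$ with $\sum_ky_k<1$, consider the convergent series
$$
Y(y) = \sum_{q\ge0}\ \sum_{k_1,\ldots,k_q}\ \prod_{p=1}^q\frac{y_{k_p}}{1-\omega_{k_1}\cdots\omega_{k_p}}.
$$
Subtracting $Y(\omega_1y_1,\ldots,\omega_Ky_K)$ from $Y(y)$ cancels the last denominator of each term and leaves $(\sum_ky_k)Y(y)$. Iterating this identity gives $Y(y)=\prod_{p\ge0}(1-\sum_ky_k\omega_k^p)^{-1}$. By convergence of Riemann sums,
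$$
\frac dm\log Y(y) \to J(y) = -\int_0^\infty\log\Big(1-\sum_ky_ke^{-\kappa_kg}\Big)dg.
$$

We compare $\bar Z(1)$ with $Y$. Counting repeated classes as if they were distinct increases the denominators in \eqref{eq:words}, so that $\bar Z(1)\ge Y(n\varrho/m)$. For the upper bound, split each sequence in \eqref{eq:words} into its longest prefix with at most $N$ distinct classes and the remaining suffix. By \eqref{eq:orders} and \eqref{eq:two}, the prefixes have total weight at most $Y((1+o(1))n\varrho/m)$. By \eqref{eq:two}, the suffixes of a given prefix have total weight at most $1/(1-\alpha-o(1))$. Since $Y$ is monotone and $J$ is continuous, $\frac dm\log\bar Z(1)\to J(\alpha_1,\ldots,\alpha_K)$.

Finally, $\log\bar Z(1)$ is a convex function of $\log\varrho_k$, with derivative $n\varrho_k\bar T_k(1)$. The limit above is differentiable, so the derivatives converge too. This gives $d\,\bar T_k(1)\to\partial_kJ(\alpha_1,\ldots,\alpha_K)=\bar\tau_k(1)$. \qed

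\section{Proof of Lemma \ref{lem:graph}}
\label{app:graph}

We use the following standard facts \cite{JP83,DR98}. The indicators $1_{s\in S_i}$, for all $s$ and $i$, are negatively associated, and so are non-decreasing functions of disjoint subfamilies of them. Sums of negatively associated indicators satisfy the Chernoff bounds. The probability of an intersection of decreasing events that depend on disjoint subfamilies is at most the product of their probabilities.

Let $A$ be a set of $q$ classes and let $v=\sum_{i\in A}|S_i|$, so that $dq\le v\le Cdq$. Draw the servers of these classes one at a time. Given the past, a draw hits a server already chosen with probability at most $2v/m$. Hence, for every integer $p$,
\begin{equation}
\label{eq:draw}
\Prob\{\ex(A)\ge p\} \le \binom vp\Big(\frac{2v}m\Big)^p.
\end{equation}
Note also that $d\log(n/d)=\omega(\log n)$ by Assumption \ref{ass:deg}. We let $z=\lceil\epsilon d\rceil$.

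\subsection{Property (P1)}

Let $y=dq/m$, and fix a small $y_0<1/e$ and a large $y_1$, depending on $\epsilon$.

If $y\le y_0$, then $\bar\mu(A)\le v\le(1+\epsilon)\bar\mu(A)$ and $\mu(A)=v-\ex(A)$, so that (P1) can only fail if $\ex(A)>\epsilon v$. By \eqref{eq:draw}, this has probability at most $2^v(Cy)^{\epsilon v}\le y^{\epsilon dq/2}$. There are at most $(Cd/y)^q$ sets of size $q$. For large $n$, their total failure probability is at most $y^{\epsilon dq/4}\le(d/m)^{\epsilon d/4}=n^{-\omega(1)}$, where we used that $(dq/m)^q$ decreases with $q$ in this range.

If $y_0<y\le y_1$, then $\bar\mu(A)\ge cm$. The Chernoff bounds give $|\mu(A)-\bar\mu(A)|\le\frac\epsilon2\bar\mu(A)$ except with probability $e^{-\Omega(n)}$, and there are only $e^{o(n)}$ such sets.

If $y>y_1$, then $A$ contains a set $A'$ of the previous range with $\bar\mu(A')\ge(1-\epsilon/2)m$. Thus $\mu(A)\in[(1-\epsilon)m,m]$ and $\bar\mu(A)\in[(1-\epsilon/2)m,m]$, which implies (P1) for $A$.

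\subsection{Properties (P2) and (P3)}

Let $q\le M\log n$. By \eqref{eq:draw}, the probability that some set of size $q$ has excess at least $q+z$ is at most
$$
\Big(\frac{eKn}q\Big)^q\Big(\frac{2ev^2}{m(q+z)}\Big)^{q+z} \le (Cd^2)^q\Big(\frac{CM^2d\log^2n}{\epsilon n}\Big)^z,
$$
where $v$ is taken at its largest value. The first factor on the right is $e^{O(\log n\log d)}$. The second is $e^{-\Omega(d\log n)}$ if $d\le\sqrt n$, and at most $e^{-\epsilon\sqrt n}$ otherwise. The product is $n^{-\omega(1)}$ in both cases, which proves (P2).

The probability that some pair of servers has $z$ classes in common is at most
$$
m^2\binom{Kn}z\Big(\frac{Cd}m\Big)^{2z} \le m^2\Big(\frac{Cd}{\epsilon n}\Big)^z = n^{-\omega(1)},
$$
which proves (P3).

\subsection{Property (P4)}

A given tree on $q$ classes consists of adjacent pairs with probability at most $(Cd^2/m)^{q-1}$. By Cayley's formula, the expected number of connected sets of size $q$ is at most $Kn(Cd^2)^q$.

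Fix $A$ of size $q\le\log n$ and condition on $(S_i : i\in A)$. Let $D_{s,l}=|(\partial s\cap I_l)\setminus A|$, which has mean $(\kappa_l/b+o(1))d$. Then
$$
\sum_{s\in S(A)}\Delta_s \le \sum_l\sum_{s\in S(A)}\big|D_{s,l}-\E[D_{s,l}]\big|+o(d^2q).
$$
Suppose that (P4) fails for $A$. Separating the positive and negative deviations, we find $l$ and $S'\subset S(A)$ such that $\sum_{s\in S'}D_{s,l}$ deviates from its mean by at least
$$
y = \frac{\epsilon d^2q+C_\epsilon\log n}{4K}.
$$
This mean is at most $Cd^2q\le Cy/\epsilon$. By the Chernoff bounds, the deviation has probability at most $2e^{-c\epsilon y}$. The total failure probability is at most
$$
\sum_{q\ge1}Kn(Cd^2)^q\cdot K2^{Cdq}\cdot2e^{-c\epsilon^2d^2q}\,n^{-c\epsilon C_\epsilon},
$$
which is $O(n^{-2})$ if $C_\epsilon$ is large enough. \qed

\section{Proof of Lemma \ref{lem:extreme}}
\label{app:extreme}

\subsection{Part (i)}

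Fix $i\in I_k$ and condition on $S_i$. The variables $V_l=\sum_{s\in S_i}|(\partial s\cap I_l)\setminus\{i\}|$ are independent, with means $v_l\sim\kappa_k\kappa_ld^2/b$. The Chernoff bound $\Prob\{V_l\ge yv_l\}\le e^{-v_l\varphi(y)}$, $y\ge1$, shows that $v_l\,\varphi(\max(1,V_l/v_l))$ is stochastically dominated by a unit exponential variable. For any $\zeta>0$, the sum of these $K$ variables therefore exceeds $(1+\zeta)\log n$ with probability $o(1/n)$. When it does not, the ratios $V_l/v_l$ are bounded and $\Gamma_k(\bar\xi(i))\le(1+\zeta)\ell+o(1)$. We conclude by a union bound over $i$, with $\zeta$ small.

\subsection{Part (ii)}

Here $d=O(\sqrt{\log n})$ and $\xi_l=O(\log n)$. Choose $\zeta>0$ such that $\Gamma_k(\xi)\le(1-3\zeta)\ell_n$ for large $n$. Reveal the servers of $n'=\lceil n^{1-\zeta}\rceil$ classes of $I_k$, which we call candidates. The expected number of adjacent pairs of candidates is $O(n'^2d^2/n)=o(n')$. With probability tending to $1$, at least $n'/2$ candidates thus have pairwise disjoint server sets. We condition on such an outcome.

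Let $y_l=\lceil\xi_l\kappa_ld/b\rceil$. For each of these candidates $i$, let $E_i$ be the event that, for all $l$, every server of $S_i$ is chosen by at least $y_l$ of the $N_l\sim n$ classes of $I_l$ that are not candidates. Such a class avoids $S_i$ with probability $p_0\ge1-d_kd_l/m$. It meets $S_i$ in exactly one prescribed server with probability $p_1=(d_l/m)(1-O(d^2/n))$. The condition on part $l$ therefore holds with probability at least
$$
\frac{N_l!}{(N_l-d_ky_l)!\,(y_l!)^{d_k}}\,p_1^{d_ky_l}p_0^{N_l-d_ky_l} \ge (1-o(1))\Big(e^{-D_l}\frac{D_l^{y_l}}{y_l!}\Big)^{d_k},
$$
where $D_l=N_ld_l/m\sim\kappa_ld/b$ and we used that $d$ and $y_l$ are polylogarithmic in $n$. By Stirling's formula, the term in parentheses is $\exp(-D_l\varphi(y_l/D_l)-O(\log y_l))$. The parts are independent, so that
$$
-\log\Prob(E_i) \le (1+o(1))\,d^2\,\Gamma_k(\xi)+o(d^2)+O(d\log\log n) \le (1-2\zeta)\log n
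$$
for large $n$. The events $E_i$ are increasing and depend on disjoint families of indicators. By negative association, the probability that none of them occurs is at most $(1-n^{-1+2\zeta})^{n'/2}\le e^{-n^\zeta/2}$. \qed

\end{document}
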